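# Sharp Sample Complexity for Recovering a Functional Differential Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to find the edges on which two functional Gaussian graphical models differ, when both models may be dense. Suppose that each of $p$ curves is represented by $M$ scores, that the score covariance matrices have eigenvalues at least $\lambda$, and that the precision matrices differ on at most $s$ edges, each by at least $\nu$ in Frobenius norm. We prove that the minimax sample size for exact recovery is of order
$$
(s\wedge p)M+\frac{M\sqrt{\log p}+\log p}{\lambda^2\nu^2},
$$
with universal constants. This improves the guarantee of Zhao, Wang and Kolar for FuDGE by a factor of order at least $sM$. It is linear in $M$, although each edge carries $M^2$ parameters. It requires neither irrepresentability nor an upper bound on the covariances. The optimal procedure searches over sets of nodes. For well-conditioned correlations and $\lambda\nu\le1$, a polynomial-time procedure attains the same bound up to logarithmic factors. Finally, for infinite-dimensional curves with estimated principal components, we determine the minimax signal strength for exact recovery, without an eigengap condition.

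## 1 Introduction

Suppose that two groups of subjects are observed and that each subject contributes $p$ random curves, $X_i(\cdot)$ in the first group and $Y_i(\cdot)$ in the second. In an electroencephalography study, for instance, the curves are recordings from $p$ electrodes and the groups are patients and controls. The dependence among the curves may be too complicated to learn in either group. One may still hope to learn the few pairs of curves whose conditional dependence differs between the groups.

Zhao, Wang and Kolar (2022), cited below as ZWK, formalized this target as the *functional differential graph*. Their estimator, FuDGE, projects each curve onto $M$ basis functions and estimates the difference $\Delta$ of the two precision matrices of the scores by a group lasso. Their main theorem gives conditions under which thresholding this estimate recovers the graph. Even with a known basis and no truncation bias, those conditions require
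$$
n\gtrsim \frac{sM^2(1+\sigma_{\max}|\Delta|_1)^2\log p}{\lambda^2\nu^2}. \tag{1}
$$
Here $s$ is the number of changed edges and $\nu$ is the smallest Frobenius norm of a block on such an edge. Further, $\lambda$ is the smallest eigenvalue and $\sigma_{\max}$ the largest entry of the two score covariance matrices. When the basis is estimated and the eigenvalues decay like $m^{-\beta}$, the analysis needs an eigengap condition and a further factor $M^{2+2\beta}$.

In this paper we replace (1) by the optimal condition. The main point is that an edge can be identified long before its $M\times M$ block can be estimated. Our results are as follows.

- We give a procedure that succeeds once $n\gtrsim (s\wedge p)M+(M\sqrt{\log p}+\log p)/(\lambda\nu)^2$. It tolerates a truncation bias of up to half the signal (Theorem 1).
- We show that every term of this bound is necessary (Theorem 2).
- For well-conditioned correlations, we give a polynomial-time procedure that loses only logarithmic factors when $\lambda\nu\le 1$ (Theorem 3).
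- For infinite-dimensional curves whose differential operator has smoothness $\alpha$, we show that the smallest recoverable edge strength is of order
$$
\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{\alpha}{2\alpha+2\beta+1}}+\Big(\frac{\log p}{n}\Big)^{\frac{\alpha}{2\alpha+2\beta}}. \tag{2}
$$
The basis is estimated, and the curves may be observed with noise on a common grid (Theorem 4).

### 1.1 Related Work

Our work draws on the literature on differential graphs and on that of minimax testing.

For scalar nodes, direct estimators of a differential graph were studied by Zhao, Cai and Li (2014), Yuan et al. (2017) and Liu et al. (2017). Zhao, Ma and Kolar (2024) obtained a minimax estimation rate when $|\Delta|_1$ is bounded. Gangrade et al. (2017) proved a lower bound of order $\log p$ divided by the squared edge strength. For vector-valued nodes, the closest results after ZWK are those of Tugnait (2023, 2025), who proved support recovery for group and non-convex penalties under irrepresentability. These analyses bound the estimation error of each block, so their sample sizes are at least quadratic in $M$. Mapelli et al. (2026) proposed a neighborhood selection approach to the functional problem.

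Single functional graphs were studied by Qiao et al. (2019) and, through correlation operators, by Waghmare et al. (2023). Li, Yan and Zhang (2026) recently found the minimax rate for *estimating* the interaction operators of one sparse graph. In our notation its exponent is $\alpha/(2\alpha+2\beta+2)$. They recover the graph at that signal level, assuming a known eigenbasis, bounded degree and irrepresentability. The exponents in (2) are larger.

In Gaussian sequence models with independent groups, it is known that selection is governed by testing rates (Ingster and Stepanova, 2014; Butucea et al., 2023). Ramdas et al. (2016) proved a lower bound linear in $M$ for testing the independence of one pair of vectors; see also Cai and Ma (2013). The first of our two lower bounds extends their second-moment argument. The difficulty in our problem is to attain a testing rate in the presence of an unknown, dense and possibly ill-conditioned covariance.

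We borrow several other ideas. Inner products across a sample split are a standard testing device (see Kim and Ramdas, 2024). Differences of marginal precision matrices are used by Ghoshal et al. (2019) and Varici et al. (2021). Misra et al. (2020) check a candidate set by enlarging it, and Wainwright (2009) counts competing supports by their distance from the truth. Our analysis of forward selection follows Shalev-Shwartz et al. (2010).

### 1.2 Notation

Let $V=\{1,\dots,p\}$ with $p\ge2$. We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, $\|\cdot\|_F$ for Frobenius and Hilbert–Schmidt norms, and $|\cdot|_1$ for the entrywise $\ell_1$ norm. Subscripts that are nodes, or sets of nodes, select blocks. The symbol $\preceq$ denotes the semidefinite order. Constants $c,C>0$ are universal unless stated otherwise. The error probability is $\iota\in(0,1/2]$, and $L=\log(p/\iota)$. A random vector or matrix $z$ is *$\sigma^2$-sub-Gaussian* if $\mathbb E e^{\langle b,z\rangle}\le e^{\sigma^2\|b\|_F^2/2}$ for all $b$.

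## 2 Functional Differential Graphical Models

Let $X$ and $Y$ be centered Gaussian processes with $p$ components in $\mathbb H=L^2(\mathcal T)$, where $\mathcal T$ is a compact interval. We observe two independent samples of size $n$; if the sizes differ, the surplus is discarded. Throughout, $E$ is the set of changed edges and $A$ is the set of their endpoints.

### 2.1 Finite-Dimensional Setting

For each node, fix $M$ orthonormal functions, the same in both groups. Let $\Sigma^X,\Sigma^Y\in\mathbb R^{pM\times pM}$ be the covariance matrices of the projection scores, and let $\Delta=(\Sigma^X)^{-1}-(\Sigma^Y)^{-1}$.

**Definition 1.** The class $\mathcal P(s,\lambda,\nu)$ consists of the pairs $\Sigma^X,\Sigma^Y\succeq\lambda I$ such that $E=\{\{j,l\}:j\ne l,\ \Delta_{jl}\ne0\}$ has at most $s$ elements, $\|\Delta_{jl}\|_F\ge\nu$ on $E$, and $\Delta_{jj}=0$ for $j\notin A$.

The proof in ZWK treats all blocks outside $E$, including the diagonal ones, as bias. These classes therefore contain their unbiased case.

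For $U\subseteq V$, define the *marginal difference*
$$
\Delta^U=(\Sigma^X_{UU})^{-1}-(\Sigma^Y_{UU})^{-1}.
$$
Since $\Sigma^Y-\Sigma^X=\Sigma^X\Delta\Sigma^Y$, we have
$$
\Delta^U=(\Sigma^X_{UU})^{-1}\Sigma^X_{UV}\,\Delta\,\Sigma^Y_{VU}(\Sigma^Y_{UU})^{-1}. \tag{3}
$$
Thus $\Delta^U=\Delta_{UU}$ whenever $\Delta$ vanishes outside $U\times U$. Our upper bound uses only the following approximate form of this property.

**Assumption 1.** We have $|A|\le k$, and for every $U\supseteq A$ with $|U|\le2k$:

(i) $\Sigma^X_{UU},\Sigma^Y_{UU}\succeq\lambda I$;

(ii) for distinct $j,l\in U$, we have $\|\Delta^U_{jl}\|_F\ge\nu$ if $\{j,l\}\in E$, and $\|\Delta^U_{jl}\|_F\le\nu/2$ otherwise.

By (3), every pair in $\mathcal P(s,\lambda,\nu)$ satisfies Assumption 1 with $k=2s\wedge p$.

### 2.2 Infinite-Dimensional Setting

Let $\mathcal K^X,\mathcal K^Y$ be the covariance operators on $\mathbb H^p$, assumed to have continuous kernels. Let $K_j=\mathcal K^X_{jj}+\mathcal K^Y_{jj}$ have eigenvalues $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$, and let $P_j^m$ be the projection onto its first $m$ eigenfunctions. Fix $\alpha>0$, $\beta>1$, $\kappa\ge4$, $R\ge1$ and $0<D\le R$.

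**Assumption 2.**

(i) $\kappa^{-1}m^{-\beta}\le\lambda_{jm}\le\kappa m^{-\beta}$ for all $j$ and $m$.

(ii) $\mathcal K^X,\mathcal K^Y\succeq\kappa^{-1}\operatorname{diag}(K_1,\dots,K_p)$.

(iii) There is a self-adjoint operator $\Delta^\infty$ with $\mathcal K^X\Delta^\infty\mathcal K^Y=\mathcal K^Y-\mathcal K^X$ and
$$
\sum_{j,l}\|\Delta^\infty_{jl}-P_j^m\Delta^\infty_{jl}P_l^m\|_F\le R(m+1)^{-\alpha}\qquad\text{for all }m\ge0.
$$

(iv) With $E=\{\{j,l\}:j\ne l,\ \Delta^\infty_{jl}\ne0\}$, we have $\|\Delta^\infty_{jl}\|_F\ge D$ on $E$, and $\Delta^\infty_{jj}=0$ for $j\notin A$.

Part (i) allows repeated eigenvalues. Part (ii) bounds the correlation operators from below. The equation in (iii) defines the difference of the precision operators without inverting either covariance.

ZWK define the differential graph through the limit of $\|\Delta_{jl}\|_F$ as $M\to\infty$. We show in Appendix A.4 that, along the principal component subspaces, this limit is $\|\Delta^\infty_{jl}\|_F$. Thus $E$ is their graph, and $D$ bounds their signal strength from below.

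## 3 Recovering the Graph by Testing

### 3.1 An Edge Statistic

Split each sample into two halves of size $N=\lfloor n/2\rfloor$, with sample covariances $S^{X,h}$ and $S^{Y,h}$ for $h=1,2$. For a symmetric matrix $S$, let $[S]_\lambda$ be obtained by raising every eigenvalue below $\lambda/4$ to $\lambda/4$. Define
$$
\hat\Delta^{U,h}=[S^{X,h}_{UU}]_\lambda^{-1}-[S^{Y,h}_{UU}]_\lambda^{-1},\qquad
T^U_{jl}=\big\langle\hat\Delta^{U,1}_{jl},\hat\Delta^{U,2}_{jl}\big\rangle ,
$$
and
$$
\hat E(U)=\big\{\{j,l\}\subseteq U:\ j\ne l,\ T^U_{jl}>\nu^2/2\big\}.
$$
The squared norm of an estimated block contains noise of order $M^2/(\lambda^2n)$. The inner product across halves reduces this to $M/(\lambda^2n)$.

### 3.2 Selecting the Changed Nodes

Call a set $B$ with $|B|\le k$ *saturated* if every nonempty $J\subseteq V\setminus B$ with $|J|\le k$ satisfies
$$
\sum_{j\in J}\ \max_{l\in(B\cup J)\setminus\{j\}}T^{B\cup J}_{jl}\le\frac{|J|\nu^2}{2}.
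$$
A maximum over the empty set is taken to be zero.

**Algorithm 1.** Let $\hat A$ be a saturated set of smallest size, or the empty set if none exists. Return $\hat E(\hat A)$.

### 3.3 A Polynomial-Time Algorithm

Algorithm 1 examines $p^{O(k)}$ sets. A faster procedure grows the set along the negative gradient of the FuDGE loss, evaluated at its minimizer over $B\times B$:
$$
\hat G^B=S^Y-S^X-S^X_{VB}\big\{(S^X_{BB})^{-1}-(S^Y_{BB})^{-1}\big\}S^Y_{BV}.
$$

**Algorithm 2.** The inputs are $s$, $\bar\kappa$, $\tau$ and a number of rounds $\ell$. Split each sample into $2\ell+3$ folds of equal size.

1. From the first fold, compute the block diagonal part $\hat\Lambda$ of $S^X+S^Y$. Multiply all remaining score vectors by $\hat\Lambda^{-1/2}$. Set $B=\emptyset$.
2. Repeat $\ell$ times: compute $\hat G^{B,1}$ and $\hat G^{B,2}$ from two unused folds. Add to $B$ the nodes of the $4s\wedge p^2$ ordered pairs $(j,l)$ with the largest values of $\langle\hat G^{B,1}_{jl},\hat G^{B,2}_{jl}\rangle$.
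3. Return $\hat E(B)$, computed from the last two folds with $(\lambda,\nu)$ replaced by $(1/\bar\kappa,\tau)$.

### 3.4 Estimating the Scores

For infinite-dimensional curves we allow two observation schemes. If the curves are fully observed, set $\hat X_j=X_j$. Otherwise, curve $j$ is measured with independent $N(0,\sigma_0^2)$ errors on a grid shared by all subjects of both groups. Then $\hat X_j$ is a fixed linear function of the measurements, such as the least squares basis expansion of ZWK. Define $\hat Y_j$ by the same rule, and let
$$
\delta^2=\max_j\max\big\{\mathbb E\|\hat X_j-X_j\|^2,\ \mathbb E\|\hat Y_j-Y_j\|^2\big\}.
$$
From half of the data, compute the sum $\hat K_j$ of the empirical covariance operators of $\hat X_j$ and $\hat Y_j$. Project the remaining curves onto the first $M$ eigenfunctions of $\hat K_j$, and apply Algorithm 1 to these scores.

## 4 Theoretical Properties

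We first treat a given set of scores and then turn to infinite-dimensional curves.

### 4.1 Guarantees for Exact Recovery

**Theorem 1.** *There is a universal constant $C$ such that, under Assumption 1, Algorithm 1 returns $E$ with probability at least $1-\iota$ whenever*
$$
n\ge C\Big(kM+\frac{M\sqrt L+L}{\lambda^2\nu^2}\Big). \tag{4}
$$
*In particular, this holds on $\mathcal P(s,\lambda,\nu)$ with $k=2s\wedge p$.*

*Proof.* See Appendix A.1.

We compare this with the theorem in Section 4.1 of ZWK, using their notation. That theorem requires $3\lambda_n\sqrt s/\kappa_{\mathcal L}<\nu/2$, where $\lambda_n\ge4M\delta_n(1+\sigma_{\max}|\Delta|_1)$ and $\kappa_{\mathcal L}\le\lambda\sigma_{\max}/2$. Their choice $\delta_n\asymp\sigma_{\max}\sqrt{\log(pM/\iota)/n}$ then gives (1), with $L$ in place of $\log p$. Since $\sigma_{\max}|\Delta|_1\ge s\lambda\nu$, their requirement exceeds (4) by a factor of order at least $sM$ in every instance with $s$ edges.

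If the curves are exactly $M$-dimensional and fully observed, an unknown basis costs nothing. Indeed, $M$ sample curves span the correct subspace almost surely, and Algorithm 1 is invariant under changes of orthonormal basis within each node.

### 4.2 A Matching Lower Bound

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $s\ge3$, $p\ge6$, $M\ge1$ and $\lambda\nu\le\sqrt M/5$. If*
$$
n\le c\Big((s\wedge p)M+\frac{M\sqrt{\log p}+\log p}{\lambda^2\nu^2}\Big),
$$
*then every estimator $\hat E$ satisfies $\sup_{\mathcal P(s,\lambda,\nu)}\mathbb P(\hat E\ne E)\ge1/4$.*

*Proof.* See Appendix A.2.

Since $\|\Delta\|\le1/\lambda$, no edge can exist when $\lambda\nu>\sqrt M$. The theorem therefore covers the whole range of signal strengths, up to the factor 5. The construction for the term $(s\wedge p)M$ is ill-conditioned. That term is dominated by the other whenever $s\le(\lambda\nu)^{-2}$, and in this range the optimal sample size does not depend on the number of changed edges.

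### 4.3 Guarantees in Polynomial Time

Let $\Lambda$ be the block diagonal part of $\Sigma^X+\Sigma^Y$. The condition in the next result restricts correlations but allows arbitrary eigenvalue decay within each node.

**Theorem 3.** *Suppose that $(\Sigma^X,\Sigma^Y)\in\mathcal P(s,\lambda,\nu)$ and $\kappa^{-1}\Lambda\preceq\Sigma^X,\Sigma^Y\preceq\kappa\Lambda$. Set*
$$
\bar\kappa=2\kappa,\quad \tau=\lambda\nu\wedge1,\quad \ell=\big\lceil3\bar\kappa^4\log(2\bar\kappa^6sM/\tau^2)\big\rceil,\quad L'=\log(p\ell/\iota).
$$
*There is a constant $C_\kappa$, depending only on $\kappa$, such that Algorithm 2 returns $E$ with probability at least $1-\iota$ whenever*
$$
n\ge C_\kappa\,\ell\,\Big(\ell sM+\frac{M\sqrt{L'}+L'}{\tau^2}\Big).
$$
*Its running time is polynomial in $n$, $p$ and $M$.*

*Proof.* See Appendix A.3.

### 4.4 Infinite-Dimensional Curves

In this subsection, constants depend only on $\alpha$, $\beta$ and $\kappa$.

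**Theorem 4.**

*(a) There is a choice of $M\asymp(R/D)^{1/\alpha}$ with the following property. Under Assumption 2, run the procedure of Section 3.4 with $k=\lfloor R/D\rfloor$, $\lambda=M^{-\beta}/(4\kappa^2)$ and $\nu=D/2$. It returns $E$ with probability at least $1-\iota$ whenever*
$$
n\ge C\,\frac{M^{2\beta}(M\sqrt L+R^2L)}{D^2}\qquad\text{and}\qquad\delta\le c\,\frac{D}{RM^{\beta}}.
$$

*(b) If $D\le c$ and*
$$
n\le c\,D^{-2-2\beta/\alpha}\big(D^{-1/\alpha}\sqrt{\log p}+\log p\big),
$$
*then every estimator based on the fully observed curves errs with probability at least $1/4$ for some pair satisfying Assumption 2.*

*Proof.* See Appendix A.4.

For fixed $R$ and $\iota<1/4$, the two parts match, and solving for $D$ gives (2). In the same setting, the conditions of ZWK require $n\gtrsim M^{6\beta+4}\log p/D^2$, even if their bias term, which carries a factor $p^2$, is ignored. This corresponds to the exponent $\alpha/(2\alpha+6\beta+4)$.

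## 5 Discussion

We have determined the sample complexity of exact recovery up to universal constants in the finite-dimensional setting. We have also determined the minimax signal strength over a smoothness class of infinite-dimensional models. Both answers are testing rates.

The guarantees are for new procedures, and we make no claim that FuDGE itself attains them. As in ZWK, the tuning depends on population quantities. Unlike their analysis, ours assumes a common grid for discretely observed curves. It remains open whether the rates of Theorems 1 and 4 can be attained in polynomial time in full generality, and whether the dependence on a growing radius $R$ in Theorem 4 is optimal.

## Appendix A. Main Technical Proofs

The lemmas used here are proved in Appendix B.

### A.1 Proof of Theorem 1

For $1\le r\le k$, a *configuration of order $r$* is a triple $(U,J,\pi)$ such that $A\subseteq U$, $|U\setminus A|\le r$, $J\subseteq U$, $|J|=r$, and $\pi:J\to U$ has no fixed point. There are at most $(p+1)^rp^{2r}\le p^{4r}$ such configurations, and each has $|U|\le2k$.

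Let $Q=\sum_{j\in J}\|\Delta^U_{j\pi(j)}\|_F^2$. Apply Lemma 7 to the ordered pairs $(j,\pi(j))$ with $x=10rL$. Under (4), it gives
$$
\Big|\sum_{j\in J}T^U_{j\pi(j)}-Q\Big|\le\frac Q4+\frac{r\nu^2}{8}. \tag{5}
$$
The probability that (5) fails for some configuration is at most $\sum_{r\ge1}10p^{4r}(\iota/p)^{10r}\le\iota$. Suppose that it holds for all of them. Assumption 1(ii) then has two consequences.

- (a) If every $\{j,\pi(j)\}$ is an edge, the sum in (5) is at least $5r\nu^2/8$.
- (b) If none is an edge, the sum is at most $7r\nu^2/16$.

The set $A$ is saturated. Indeed, given $J$ disjoint from $A$, take $U=A\cup J$ and let $\pi(j)$ maximize $T^U_{jl}$ over $l\ne j$. No edge meets $J$, so (b) applies. The case $|U|=1$ is trivial.

Now let $B\ne A$ with $|B|\le|A|$. Then $J=A\setminus B$ is nonempty, and $U=B\cup J$ satisfies $|U\setminus A|=|B\setminus A|\le|J|$. For $j\in J$, let $\pi(j)\in A$ be a neighbor of $j$ in $E$. By (a), $B$ is not saturated.

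Hence $\hat A=A$. Applying (a) and (b) with $U=A$ and $r=1$ gives $\hat E(A)=E$. ∎

### A.2 Proof of Theorem 2

Multiplying both covariances by $t$ maps $\mathcal P(s,\lambda,\nu)$ onto $\mathcal P(s,t\lambda,\nu/t)$. Hence only $\tau=\lambda\nu$ matters. It suffices to prove the claim for each of the two terms separately.

**The testing term.** Let $d=\max\{1,2\lfloor M/2\rfloor\}\ge M/2$ and $\theta=\tau/\sqrt d\le1/2$. Use the models of Lemma 9 on $d$ coordinates of each node, and let any remaining coordinate be independent standard normal. The covariances are at least $I/2$. Under the null model the graph is empty. Under each alternative it has one edge, whose block has norm at least $2\theta\sqrt d=2\tau$, and the diagonal blocks of $\Delta$ vanish. All these models lie in $\mathcal P(s,1/2,2\tau)$. Lemma 9 proves the claim for $n\le(d\sqrt{\log p}+\log p)/(32\tau^2)$.

**The dimension term.** Replacing $s$ by $s\wedge\lfloor p/2\rfloor$, we may assume that $3\le s\le p/2$. Let $d=(s-2)M\ge sM/3$. We prove the claim for $2n\le d$.

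Choose two nodes $u,v$ and two sets $P,Q$ of $s-1$ nodes each, all disjoint. The other nodes are independent standard normal in both groups and can be ignored. Write $x_Q=(x_0,x')\in\mathbb R^M\times\mathbb R^d$. Let $b\in\{0,1\}$, $0<\epsilon\le1$, and $H\in\mathbb R^{d\times M}$ with $\|H\|\le1$. Put $\Gamma^\top=[I_M,\ H^\top]$.

In the first group, let $x_u,x_v,\epsilon x',w_0,w$ be independent standard normal vectors, and set
$$
x_0=-x_u-bx_v-H^\top x'+w_0,\qquad x_P=x_Q-\Gamma x_u+w.
$$
The precision matrix has the quadratic form
$$
\|x_u\|^2+\|x_v\|^2+\epsilon^2\|x'\|^2+\|x_u+bx_v+\Gamma^\top x_Q\|^2+\|x_P-x_Q+\Gamma x_u\|^2 .
$$
Since $\|\Gamma\|^2\le2$, this is at most $9\|x\|^2$. Among the terms that couple $(x_u,x_P)$ with $(x_v,x_Q)$, those involving $\Gamma$ cancel, leaving $2bx_u^\top x_v-2x_P^\top x_Q$.

The law of the second group is obtained by changing the sign of $(x_v,x_Q)$. Then $\Delta_{uv}=2bI$ and $\Delta_{PQ}=-2I$, and apart from their transposes all other blocks vanish. The pair belongs to $\mathcal P(s,1/9,2\sqrt M)$, and $2\sqrt M/9\ge\tau$. The edge $\{u,v\}$ is present exactly when $b=1$.

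Draw $H$ uniformly from $\{\|H\|\le1\}$. The two samples are equivalent to $2n$ draws from the first group. Stack these draws as rows and put $\Xi=\epsilon X'$. Then
$$
X_0=-X_u-bX_v-\epsilon^{-1}\Xi H+W_0,\qquad X_P=X_Q-[X_u,\ X_uH^\top]+W.
$$
As $2n\le d$, the matrix $Z=\Xi^\top(\Xi\Xi^\top)^{-1}X_v$ exists almost surely, and $\Xi Z=X_v$. The data generated with $b=1$ from $(H,W)$ therefore equal the data generated with $b=0$ from
$$
(H,W)+\epsilon\big(Z,\ [0,\ X_uZ^\top]\big).
$$
Condition on $(X_u,X_v,\Xi,W_0)$. This tuple is independent of $(H,W)$, and its law depends on neither $b$ nor $\epsilon$. The pair $(H,W)$ has a Lebesgue density, and translation is continuous in $L^1$. By dominated convergence, the total variation distance between the laws of the data for $b=0$ and $b=1$ tends to zero as $\epsilon\to0$. Once it is at most $1/2$, every estimator errs with probability at least $1/4$ for some $(b,H)$. ∎

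### A.3 Proof of Theorem 3

Let $N$ be the fold size. Since $\tau\le1$, we have $N\ge C(M+L')$. By fact (F2) of Appendix B, $\Lambda/2\preceq\hat\Lambda\preceq2\Lambda$ with probability at least $1-\iota/3$. Condition on such a $\hat\Lambda$, and let $\Sigma^X,\Sigma^Y,\Delta$ now refer to the standardized scores. The covariances have eigenvalues in $[1/\bar\kappa,\bar\kappa]$. The block support of $\Delta$ is unchanged. Because $\hat\Lambda\succeq\lambda I$, its edge blocks have norm at least $\tau$.

Define $\langle H,H'\rangle_*=\operatorname{tr}(H^\top\Sigma^XH'\Sigma^Y)$, so that $\bar\kappa^{-2}\|H\|_F^2\le\|H\|_*^2\le\bar\kappa^2\|H\|_F^2$. Pad $\Delta^B$ with zeros, and put
$$
G=G^B=\Sigma^X(\Delta-\Delta^B)\Sigma^Y,\qquad\Phi(B)=\|\Delta-\Delta^B\|_*^2 .
$$
The matrix $G$ is the population version of $\hat G^B$, and it vanishes on $B\times B$. Hence $\Delta^B$ is the $*$-orthogonal projection of $\Delta$ onto the matrices supported on $B\times B$.

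At all times $|B|\le8s\ell$, and each round uses new folds. Lemmas 5 and 8, with $x=CL'$, give the following with probability at least $1-\iota/3$. In every round and for every $(j,l)$,
$$
\big|\langle\hat G^{B,1}_{jl},\hat G^{B,2}_{jl}\rangle-\|G_{jl}\|_F^2\big|\le\tfrac14\|G_{jl}\|_F^2+\gamma,\qquad\gamma=\frac{\tau^2}{16\bar\kappa^4}. \tag{6}
$$

Consider a round in which $A\not\subseteq B$. Let $\mathcal F$ be the set of ordered pairs outside $B\times B$ with $\Delta_{jl}\ne0$, and let a subscript $\mathcal F$ denote restriction to these blocks. We have $1\le|\mathcal F|\le4s$. At least half of the pairs in $\mathcal F$ are off-diagonal, so $\|\Delta_{\mathcal F}\|_F^2\ge|\mathcal F|\tau^2/2$. Moreover,
$$
\Phi(B)=\langle G_{\mathcal F},\Delta_{\mathcal F}\rangle,\qquad\|\Delta_{\mathcal F}\|_F^2\le\bar\kappa^2\Phi(B).
$$
The Cauchy–Schwarz inequality yields
$$
\|G_{\mathcal F}\|_F^2\ge\Phi(B)/\bar\kappa^2\ge8|\mathcal F|\gamma .
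$$
Let $\mathcal F'$ consist of the $|\mathcal F|$ highest-ranked pairs. By (6),
$$
\tfrac54\|G_{\mathcal F'}\|_F^2\ge\tfrac34\|G_{\mathcal F}\|_F^2-2|\mathcal F|\gamma\ge\tfrac12\|G_{\mathcal F}\|_F^2 .
$$
If $B'$ is the updated set, then $\Delta^B+\bar\kappa^{-2}G_{\mathcal F'}$ is supported on $B'\times B'$. Therefore
$$
\Phi(B')\le\Phi(B)-\bar\kappa^{-2}\|G_{\mathcal F'}\|_F^2\le\Big(1-\frac{2}{5\bar\kappa^4}\Big)\Phi(B).
$$

The matrix $\Delta$ has rank at most $2sM$ and norm at most $\bar\kappa$, so $\Phi(\emptyset)\le2\bar\kappa^4sM$. On the other hand, $\Phi(B)\ge\tau^2/\bar\kappa^2$ as long as $A\not\subseteq B$. By the choice of $\ell$, the final set contains $A$, and so $\Delta^B=\Delta_{BB}$ by (3).

Apply Lemma 7 to the last two folds, with $r=1$ and a union bound over pairs. As in (5), it gives $\hat E(B)=E$ with probability at least $1-\iota/3$. Each round uses a bounded number of matrix operations of size at most $pM$ and one sort, which proves the claim on running time. ∎

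### A.4 Proof of Theorem 4

**Part (a).** Let $\epsilon>0$ be a small constant depending on $\kappa$. Set
$$
\eta=\epsilon D/R,\qquad m_0=\lceil\eta^{-1/\alpha}\rceil,\qquad M=\lceil(4\kappa^2)^{1/\beta}\rceil\,m_0 .
$$
Then $\lambda_{jm_0}\ge4\kappa M^{-\beta}$. Choose $c$ so that $\delta\le\eta M^{-\beta}/(16\kappa)$. Assumption 2(iii) with $m=0$ gives $\sum_{j,l}\|\Delta^\infty_{jl}\|_F\le R$. Hence $|A|\le2|E|\le k$.

*Step 1: the estimated subspaces.* We use the last lemma of Appendix D in ZWK. For a centered Gaussian function $g$ with $\mathbb E\|g\|^2\le v$, the empirical covariance of $N$ copies has Hilbert–Schmidt error above $t$ with probability at most $2\exp\{-Nt^2/(64v^2+8vt)\}$. Here $v$ is bounded, because $\beta>1$ and $\delta\le1$. Also $\|\mathbb E\hat K_j-K_j\|\le2(2\sqrt\kappa\,\delta+\delta^2)\le\eta M^{-\beta}/2$. The condition on $n$ thus implies that, with probability at least $1-\iota/2$,
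$$
\|\hat K_j-K_j\|\le\eta M^{-\beta}\qquad\text{for all }j.
$$
Condition on a first half of the data for which this holds. Let $\hat P_j$ project onto the first $M$ eigenfunctions of $\hat K_j$, and let $\hat P_j^\perp=I-\hat P_j$. Weyl's inequality gives
$$
\hat P_jK_j\hat P_j\succeq\frac{M^{-\beta}}{2\kappa}\hat P_j,\qquad
\max\big\{\|\hat K_j\hat P_j^\perp\|,\ \|\hat P_j^\perp K_j\hat P_j^\perp\|\big\}\le2\kappa M^{-\beta}. \tag{7}
$$

Let $\zeta=\|\hat P_j^\perp P_j^{m_0}\|$. As in the argument of Davis and Kahan (1970), write
$$
\hat P_j^\perp P_j^{m_0}K_j=\hat P_j^\perp(K_j-\hat K_j)P_j^{m_0}+(\hat K_j\hat P_j^\perp)(\hat P_j^\perp P_j^{m_0}).
$$
The left side has norm at least $\lambda_{jm_0}\zeta$. Thus $4\kappa\zeta\le\eta+2\kappa\zeta$, and so $\zeta\le\eta$.

Split $\Delta^\infty_{jl}$ into $P_j^{m_0}\Delta^\infty_{jl}P_l^{m_0}$ and a remainder. Since $H\mapsto H-\hat P_jH\hat P_l$ is a contraction for $\|\cdot\|_F$, we get
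$$
\sum_{j,l}\|\Delta^\infty_{jl}-\hat P_j\Delta^\infty_{jl}\hat P_l\|_F\le2\eta R+R(m_0+1)^{-\alpha}\le3\epsilon D. \tag{8}
$$

*Step 2: Assumption 1(i).* The score vectors $a^X,a^Y$ of the second half are conditionally Gaussian. Let $U\supseteq A$ with $|U|\le2k$, and let $h_j$ lie in the range of $\hat P_j$, with $\sum_{j\in U}\|h_j\|^2=1$.

By Assumption 2(ii) and (7), $\sum_j\langle h_j,X_j\rangle$ has standard deviation at least $M^{-\beta/2}/(\sqrt2\kappa)$. Replacing $X_j$ by $\hat X_j$ changes this standard deviation by at most $\delta\sqrt{2k}\le\epsilon M^{-\beta/2}$. For small $\epsilon$, we obtain $\Sigma^X_{UU}\succeq\lambda I$. The same holds for $Y$.

*Step 3: Assumption 1(ii).* For $j\in U$, define the regression operator
$$
\Gamma^X_j=\operatorname{Cov}(X_j,a^X_U)(\Sigma^X_{UU})^{-1}:\ \mathbb R^{|U|M}\to\mathbb H,
$$
and define $\Gamma^Y_j$ likewise. Both sides of the equation in Assumption 2(iii) have continuous kernels, so the equation holds pointwise. The scores are the same linear functionals of the curves in both groups, plus independent noise with the same covariance. Therefore
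$$
\Sigma^Y_{UU}-\Sigma^X_{UU}=\operatorname{Cov}(a^X_U,X)\,\Delta^\infty\operatorname{Cov}(Y,a^Y_U),
$$
which gives
$$
\Delta^U=\sum_{j,l\in A}(\Gamma^X_j)^*\Delta^\infty_{jl}\Gamma^Y_l. \tag{9}
$$

Let $\mathcal J_j$ map a score vector to the function represented by its $j$-th block. Then $\|\mathcal J_j\|=1$ and $\mathcal J_ja^X_U=\hat P_j\hat X_j$. For any centered random function $\xi$, the Cauchy–Schwarz inequality gives
$$
\|\operatorname{Cov}(\xi,a^X_U)(\Sigma^X_{UU})^{-1}\|\le\big(\|\operatorname{Cov}(\xi)\|/\lambda\big)^{1/2}.
$$
Take $\xi=\hat P_j^\perp X_j$ and use (7), and then take $\xi=\hat P_j(X_j-\hat X_j)$. This yields
$$
\|\hat P_j^\perp\Gamma^X_j\|\le\sqrt{8\kappa^3},\qquad\|\hat P_j\Gamma^X_j-\mathcal J_j\|\le\delta/\sqrt\lambda\le\eta ,
$$
and the same bounds hold for $Y$.

In (9), first replace $\Delta^\infty_{jl}$ by $\hat P_j\Delta^\infty_{jl}\hat P_l$, using (8). Then replace $\hat P_j\Gamma^X_j$ by $\mathcal J_j$ and $\hat P_l\Gamma^Y_l$ by $\mathcal J_l$. We obtain
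$$
\Big\|\Delta^U-\sum_{j,l\in A}\mathcal J_j^*\Delta^\infty_{jl}\mathcal J_l\Big\|_F\le\big(2+\sqrt{8\kappa^3}\big)^2\,3\epsilon D+3\eta R\le\frac D4 \tag{10}
$$
for small $\epsilon$. The $(j,l)$ block of the sum has norm $\|\hat P_j\Delta^\infty_{jl}\hat P_l\|_F$. By (8), this is at least $3D/4$ on edges, and it is zero for other $j\ne l$. Hence Assumption 1 holds with $\nu=D/2$.

Finally, $kM\le R^2M^{2\beta}L/D^2$. The condition on $n$ therefore implies (4) for the second half of the data, with $\iota/2$ in place of $\iota$. Theorem 1 completes the proof of (a).

To justify the claim in Section 2.2, repeat Steps 2 and 3 with $\delta=0$, $U=V$, arbitrary $M$ and $\hat P_j=P_j^M$. The error in (10) is then at most $CRM^{-\alpha}$. Thus $\|\Delta_{jl}\|_F\to\|\Delta^\infty_{jl}\|_F$ as $M\to\infty$.

**Part (b).** Let $d$ be the largest even integer with $2^{\beta+2}D\le(2d)^{-\alpha}$. For small $D$, we have $d\ge2$ and $d\asymp D^{-1/\alpha}$. Put $\theta=D/(2d^{\beta+1/2})\le1/2$.

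Let $(\phi_m)$ be the cosine basis of $\mathbb H$, and write each curve as $\sum_m m^{-\beta/2}\xi_{jm}\phi_m$. For $d<m\le2d$, let the coefficients $\xi_{jm}$ follow one of the models of Lemma 9. All other coefficients are independent standard normal and carry no information.

The kernels are continuous, $\lambda_{jm}=2m^{-\beta}$, and Assumption 2(ii) holds with $\kappa=4$. Under the null model, $\Delta^\infty=0$. Under an alternative, $\Delta^\infty$ has one nonzero block and its adjoint. On the coordinates $d<m\le2d$, this block is
$$
-\frac{2\theta}{1-\theta^2}\,\Psi O\Psi,\qquad\Psi=\operatorname{diag}(m^{\beta/2})_{d<m\le2d},
$$
and its Frobenius norm lies between $D$ and $2^{\beta+1}D$. The sum in Assumption 2(iii) vanishes for $m\ge2d$. For $m<2d$, it is at most $2^{\beta+2}D\le(m+1)^{-\alpha}$. So Assumption 2 holds, and Lemma 9 proves the claim for
$$
n\le\frac{d^{2\beta}(d\sqrt{\log p}+\log p)}{8D^2}.\qquad∎
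$$

## Appendix B. Lemmas and Their Proofs

We use the following standard facts.

- **(F1)** If $\psi$ is a real $b$-Lipschitz function of a standard Gaussian vector, then $\psi-\mathbb E\psi$ is $b^2$-sub-Gaussian (Boucheron et al., 2013, Theorem 5.5). Taking inner products extends this to vector-valued $\psi$.
- **(F2)** Let $\Xi$ be an $N\times q$ standard Gaussian matrix with $N\ge q$. Each of the events $s_{\min}(\Xi)<\sqrt N-\sqrt q-t$ and $s_{\max}(\Xi)>\sqrt N+\sqrt q+t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F3)** The vector of ordered singular values is a 1-Lipschitz function of a matrix in Frobenius norm (Mirsky's inequality).
- **(F4)** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun's theorem).
- **(F5)** The Schur polynomials satisfy $\sum_\mu s_\mu(y)s_\mu(z)=\prod_{i,j}(1-y_iz_j)^{-1}$ when all $|y_iz_j|<1$. Evaluated at the eigenvalues of a Haar unitary matrix of size $m$, those indexed by partitions with at most $m$ parts are orthonormal, and the others vanish. Bump and Gamburd (2006) use these facts to compute averages like the one in Lemma 9.

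**Lemma 5.** *Let $\mu\in\mathbb R^d$. Let $(z_1,\rho_1)$ and $(z_2,\rho_2)$ be independent pairs of random vectors, with each $z_h$ being $\sigma^2$-sub-Gaussian. For $x\ge1$, with probability at least $1-6e^{-x}$,*
$$
\big|\langle\mu+z_1+\rho_1,\ \mu+z_2+\rho_2\rangle-\|\mu\|^2\big|\le\frac{\|\mu\|^2}{8}+C\big\{\sigma^2(\sqrt{dx}+x)+\|\rho_1\|^2+\|\rho_2\|^2\big\}.
$$

*Proof.* Let $g\sim N(0,I_d)$ be independent of everything else. For $|t|\le1/(2\sigma^2)$,
$$
\mathbb Ee^{t\langle z_1,z_2\rangle}\le\mathbb Ee^{t^2\sigma^2\|z_1\|^2/2}=\mathbb Ee^{t\sigma\langle g,z_1\rangle}\le\mathbb Ee^{t^2\sigma^4\|g\|^2/2}\le e^{dt^2\sigma^4}.
$$
Chernoff's bound with $|t|=\sigma^{-2}\min\{1/2,\sqrt{x/d}\}$ gives $|\langle z_1,z_2\rangle|\le2\sigma^2(\sqrt{dx}+x)$, except with probability $2e^{-x}$.

Conditioning on the first pair gives $|\langle\mu+\rho_1,z_2\rangle|\le\sigma\sqrt{2x}\,\|\mu+\rho_1\|$, except with probability $2e^{-x}$. The same holds with the indices exchanged. The remaining term $\langle\mu+\rho_1,\mu+\rho_2\rangle$ differs from $\|\mu\|^2$ by at most $\|\mu\|(\|\rho_1\|+\|\rho_2\|)+\|\rho_1\|\|\rho_2\|$. The inequality of arithmetic and geometric means finishes the proof. ∎

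The next lemma is the central estimate. It holds for all $x\ge1$, including $x$ much larger than $N$. This is why (4) has no term $k\log p$.

**Lemma 6.** *Let $S$ be the sample covariance of $N\ge64q$ draws from $N(0,\Sigma)$, where $\Sigma\succeq I_q$. Let $f(w)=1/\max\{w,1/4\}$. Then*
$$
f(S)=c_{N,q}\Sigma^{-1}+z+\rho,
$$
*where $c_{N,q}$ does not depend on $\Sigma$ and satisfies $|c_{N,q}-1|\le4\sqrt{(q+1)/N}$, the matrix $z$ is $(512/N)$-sub-Gaussian, and $\mathbb P(\|\rho\|_F^2>Cx/N)\le e^{-x}$ for all $x\ge1$.*

*Proof.* Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W=\Xi^\top\Xi/N$ and $\Xi$ is standard Gaussian. Define
$$
\tilde\Theta=\Sigma^{-1/2}f(W)\Sigma^{-1/2},\qquad z=\tilde\Theta-\mathbb E\tilde\Theta,\qquad\rho=f(S)-\tilde\Theta .
$$

*The mean.* Orthogonal invariance gives $\mathbb Ef(W)=c_{N,q}I$. We have $|f(w)-1|\le4|w-1|$ for $w\ge0$, and $\mathbb E\|W-I\|_F^2=q(q+1)/N$. Hence $\sqrt q\,|c_{N,q}-1|\le4\sqrt{q(q+1)/N}$.

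*The fluctuation.* The function $g(t)=f(t^2)$ is 16-Lipschitz. For symmetric matrices $H,H'$ with eigenpairs $(t_i,u_i)$ and $(t'_j,u'_j)$,
$$
\|g(H)-g(H')\|_F^2=\sum_{i,j}\big(g(t_i)-g(t'_j)\big)^2\langle u_i,u'_j\rangle^2\le16^2\|H-H'\|_F^2 .
$$
Take $H=N^{-1/2}\begin{pmatrix}0&\Xi^\top\\ \Xi&0\end{pmatrix}$. The upper left block of $g(H)$ is $f(W)$. Since $\|\Sigma^{-1/2}\|\le1$, the map $\Xi\mapsto\tilde\Theta$ is $16\sqrt{2/N}$-Lipschitz. Now apply (F1).

*The remainder.* Let $m$ be the number of eigenvalues of $W$ below $1/4$. Almost surely, $S^{-1}-\tilde\Theta=\Sigma^{-1/2}(W^{-1}-f(W))\Sigma^{-1/2}$ has rank $m$. Since $\tilde\Theta\preceq4I$, at most $m$ eigenvalues of $S^{-1}$ exceed 4. So $S^{-1}-f(S)$ has rank at most $m$, and $\rho$ has rank at most $2m$. Both $f(S)$ and $\tilde\Theta$ lie between $0$ and $4I$. Therefore $\|\rho\|_F^2\le32m$.

To bound $m$, let
$$
\psi(\Xi)=\Big\{\sum_{i=1}^q\big(3/4-s_i(\Xi)/\sqrt N\big)_+^2\Big\}^{1/2}.
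$$
Then $m\le16\psi^2$, and $\psi$ is $N^{-1/2}$-Lipschitz by (F3). By (F2), $\mathbb E\psi^2\le qe^{-N/128}\le C/N$. By (F1), $\psi\le\sqrt{C/N}+\sqrt{2x/N}$ with probability at least $1-e^{-x}$. ∎

**Lemma 7.** *Suppose that $\Sigma^X_{UU},\Sigma^Y_{UU}\succeq\lambda I$ and $N\ge C|U|M$. Let $\mathcal F\subseteq U\times U$ be a fixed set of $r$ ordered pairs, and let $Q=\sum_{\mathcal F}\|\Delta^U_{jl}\|_F^2$. For $x\ge1$, with probability at least $1-10e^{-x}$,*
$$
\Big|\sum_{(j,l)\in\mathcal F}T^U_{jl}-Q\Big|\le\frac Q4+C\,\frac{M\sqrt{rx}+x}{\lambda^2N}.
$$

*Proof.* By scaling, assume that $\lambda=1$, so that $[S]_\lambda^{-1}=f(S)$. Apply Lemma 6 to the four half-samples. They share the constant $c_0=c_{N,|U|M}$, and $|c_0-1|\le1/20$. Thus $\hat\Delta^{U,h}=c_0\Delta^U+z_h+\rho_h$, where $z_h$ is $(1024/N)$-sub-Gaussian. Moreover, $\|\rho_1\|_F^2+\|\rho_2\|_F^2\le Cx/N$ except with probability $4e^{-x}$. Apply Lemma 5 to the $rM^2$ coordinates in $\mathcal F$, and use $|c_0^2-1|+c_0^2/8\le1/4$. ∎

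**Lemma 8.** *Suppose that $\Sigma^X$ and $\Sigma^Y$ have eigenvalues in $[1/\bar\kappa,\bar\kappa]$. Fix $B$, $j$ and $l$, and compute $\hat G^B$ from $N\ge16(|B|+2)M$ observations per group. Then $\hat G^B_{jl}=G^B_{jl}+z+\rho$, where $z$ is $(C/N)$-sub-Gaussian and $\|\rho\|_F^2\le C/N$ with probability at least $1-4e^{-N/32}$. Here $C$ depends only on $\bar\kappa$.*

*Proof.* Let $U=B\cup\{j,l\}$ and $q=|U|M$. We have
$$
\hat G^B_{jl}=S^Y_{jl}-S^X_{jl}-\{S^X_{jB}(S^X_{BB})^{-1}\}S^Y_{Bl}+S^X_{jB}\{(S^Y_{BB})^{-1}S^Y_{Bl}\}.
$$
Each factor in braces is a least squares coefficient in a Gaussian regression. It is unbiased and independent of the factor that it multiplies. Hence $\mathbb E\hat G^B_{jl}=G^B_{jl}$. By the formula for the mean of an inverse Wishart matrix, each such coefficient has mean squared Frobenius error at most $\bar\kappa^2Mq/(N-q-1)$. It follows that $\mathbb E\|\hat G^B_{jl}\|_F^2\le Cq^2$.

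Express the two samples on $U$ through $N\times q$ standard Gaussian matrices. Let $\Omega$ be the set on which all their singular values lie in $[\sqrt N/2,\,3\sqrt N/2]$. By (F2), $\mathbb P(\Omega^c)\le4e^{-N/32}$.

On $\Omega$, every sample covariance block and inverse in the display has operator norm at most $C$ and is $C/\sqrt N$-Lipschitz in Frobenius norm. For the inverses, this follows from $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$. So $\hat G^B_{jl}$ is $C/\sqrt N$-Lipschitz on $\Omega$. Let $\tilde G$ be its extension given by (F4). Comparison with any fixed point of $\Omega$ shows that $\mathbb E\|\tilde G\|_F^2\le Cq$.

Take $z=\tilde G-\mathbb E\tilde G$, which is $(C/N)$-sub-Gaussian by (F1). On $\Omega$, we have $\rho=\mathbb E[(\tilde G-\hat G^B_{jl})\mathbf 1_{\Omega^c}]$. By the Cauchy–Schwarz inequality, its norm is at most $Cqe^{-N/64}\le C/\sqrt N$. ∎

**Lemma 9.** *Let each node have $d$ coordinates, where $d$ is 1 or even, and let $0<\theta\le1/2$. In the null model, $\Sigma^X=\Sigma^Y=I$. For $i\le\lfloor p/2\rfloor$ and an orthogonal $d\times d$ matrix $O$, the alternative $(i,O)$ has $\Sigma^X=I+H$ and $\Sigma^Y=I-H$, where the only nonzero blocks of $H$ are $H_{2i-1,2i}=\theta O$ and its transpose. The only nonzero blocks of $\Delta$ are then $-2\theta O/(1-\theta^2)$ and its transpose. If*
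$$
n\theta^2\le\frac1{32}\Big(\sqrt{\log p}+\frac{\log p}{d}\Big),
$$
*every estimator of $E$ errs with probability at least $1/4$ under one of these models.*

*Proof.* The formula for $\Delta$ follows by inverting a $2\times2$ block matrix.

Draw $i$ uniformly. If $d=1$, take $O=1$. Otherwise, let $O$ be a Haar unitary matrix $u$ of size $d/2$, regarded as a real orthogonal matrix. A Gaussian integral shows that the likelihood ratios of $N(0,I+H)$ and $N(0,I+H')$ with respect to $N(0,I)$ have inner product $\det(I-HH')^{-1/2}$. This equals 1 if $i\ne i'$, and $\det(I-\theta^2OO'^\top)^{-1}$ if $i=i'$. The chi-square divergence of the mixture from the null is therefore
$$
\chi^2=\frac{Q-1}{\lfloor p/2\rfloor},\qquad Q=\mathbb E\det(I-\theta^2O)^{-2n}.
$$

In all cases, $Q\le(1-\theta^2)^{-2nd}\le e^{4nd\theta^2}$. For even $d$, let $y=(\theta^2,\dots,\theta^2)\in\mathbb R^{2n}$. By (F5),
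$$
Q=\mathbb E\big|\det(I-\theta^2u)^{-2n}\big|^2=\mathbb E\Big|\sum_\mu s_\mu(y)s_\mu(u)\Big|^2\le\sum_\mu s_\mu(y)^2=(1-\theta^4)^{-4n^2}\le e^{8n^2\theta^4}.
$$
Use the first bound if $d=1$ or $d\le\sqrt{\log p}$, and the second otherwise. In each case $Q\le\sqrt p\le\lfloor p/2\rfloor+1$. Thus $\chi^2\le1$, and the total variation distance is at most $1/2$. Since the graph is empty only under the null, the claim follows. ∎
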